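# Sharing Adaptive Probing Programs over an Asynchronous Billboard Despite a Dishonest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the billboard model of recommendation systems, each of $n$ players can learn its own grade for an object by paying for a probe, and can publish the result for free. Players of a common taste are known to be able to share the cost of particular tasks, such as learning all their grades. We show that they can share the cost of any deterministic probing program, even one in which every probe depends on the answers to all earlier ones. Suppose that the program never makes more than $M$ probes, and that for some group of honest players it makes the same $Q$ probes and gets the same answers. Then with high probability the members take $O((Q+n)\log^7(nM))$ steps in total, counting the steps of each member until its output stabilizes on the correct value. The schedule may be chosen adaptively, the group may get an arbitrarily small share of it, and all other players may be dishonest. We assume that steps are atomic, that posts are permanent and identify their authors, and that the honest players are fixed in advance. Given a public random string, it follows that for every task, players with identical grades need only its single-player randomized query complexity, up to a polylogarithmic factor and an additive $\tilde O(n)$.

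## 1 Introduction

Recommendation systems let people substitute the experience of others for their own. The difficulty is that one does not know whose experience to use: some users have different tastes, and some lie. In the standard abstraction [1,7,8,9], each player has an unknown grade for each object, finds a grade by *probing* the object at unit cost, and posts what it finds on a public *billboard*. A group of like-minded players who knew and trusted each other would pay, together, what a single player pays alone. The basic question is how close they can come to this when they are strangers.

This question has been studied one task at a time, and mostly for the task of learning all grades. That task is special in that the objects to be probed are known in advance and can be divided among the players. Many tasks are *adaptive*. In searching for a route, ranking items by comparisons, or running an iterative computation, the next thing to examine depends on what was found so far. One false report can then make all subsequent work useless.

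**Existing work.** Our starting point is the paper of Awerbuch, Nisgav and Patt-Shamir [8], which considers asynchronous players, measures the total work of a taste group, and requires outputs to stabilize. For $n$ players and $n$ objects, it reconstructs the grades of a group with $\tilde O(n/\alpha)$ work, where $\alpha$ is the group's share of the schedule and the schedule is fixed in advance. The known results are subject to one or more of the following restrictions.

- *Specific tasks.* There are algorithms for finding one liked object [9], for exact and approximate reconstruction [1,7,8], and, in the related data retrieval model, for download, disjunction and parity [2]. Christiano [13] gives guarantees for every group of users in online prediction, where the algorithm does not choose the probes.
- *Synchrony.* Augustine et al. [3] download an array with near-optimal cost per player and any known fraction of dishonest players below one. Their algorithm handles one bit after another, which makes it the closest precedent for adaptive programs. It relies on all honest players learning each bit before any of them moves on. In asynchronous networks with a dishonest majority, every terminating protocol has executions in which some player reads more than half of the array [4].
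- *A party that does everything, or one that is trusted.* Refereed delegation [11,12] handles general computations, but the honest server carries out the whole computation. Supervised computing [5,6] divides dependent tasks among workers, but needs a reliable supervisor who can sample honest workers with some guaranteed probability.

**Our contribution.** We give one asynchronous algorithm that shares the cost of an arbitrary probing program. The *transcript* of a program for a player is the sequence of objects it would probe, together with that player's grades for them. Both theorems below refer to the model of Section 2: steps are atomic, the billboard is free, append-only and identifies authors, and the set of honest players is fixed in advance.

**Theorem 1.** *Fix a deterministic program that makes at most $M$ probes, and let $P$ be a set of honest players who have the same transcript, of length $Q$. For every adaptive schedule and every behavior of the dishonest players, with high probability the members of $P$ take a total of $O((Q+n)\log^7(nM))$ steps before their respective outputs stabilize on this transcript.*

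The algorithm does not know $P$, its size, or its share of the schedule. The additive $n$ can be replaced by a bound on the number of players who ever contradict the transcript. If the schedule treats the members evenly, the cost is also divided evenly.

**Theorem 2.** *In the setting of Theorem 1, suppose that the schedule consists of rounds in which every member of $P$ takes at least one step. Then with high probability all members stabilize within $O\big(\frac{Q+n}{|P|}\log^7(nM)\big)$ rounds.*

Without collaboration the group pays $|P|\cdot Q$. Invoking a reconstruction algorithm once for each adaptive probe does not help, because its additive cost of $n$ is then paid $Q$ times. Here are three instances of Theorem 1.

- The program that probes all $m$ objects gives exact reconstruction with $\tilde O(m+n)$ work. This removes both the factor $1/\alpha$ and the oblivious schedule from [8], at the price of more logarithmic factors.
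- If a probe compares two of $m$ items, merge sort lets players with a common ranking find it with $\tilde O(m+n)$ work, although there are $\binom m2$ objects.
- Let the objects be the states of a computation, and let the grade of a state $x$ be its successor $F(x)$, for an expensive black box $F$. The honest players stabilize on the $Q$-th iterate of $F$ after $\tilde O(Q+n)$ evaluations in total, however many dishonest players there are.

In Section 4 we treat randomized programs, using a public random string. We also show that the query complexity of a task is a lower bound on the work, and that the additive $n$ is necessary in general.

**Organization.** Section 2 gives the model and two tools. Section 3 describes and analyzes the algorithm. Section 4 deals with individual cost and optimality.

## 2 Preliminaries

**Model.** There are $n\ge2$ players, a set $O$ of objects, and a set $\Sigma$ of grades, not necessarily binary. Player $p$ has an unknown vector $v(p)\in\Sigma^O$. Some players are *honest* and follow the algorithm. The vectors and the set of honest players are fixed before the execution. The billboard is an append-only list of posts, each carrying the identity of its author.

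In one atomic *step*, an honest player reads the billboard, tosses private coins, probes at most one object, and posts. An adversary chooses who takes the next step. Between steps it may append any posts in the names of dishonest players. It knows all vectors and the entire past, including past coin tosses, but not future ones.

A *program* $\mathcal A$ is a deterministic rule, known to all players. Given the pairs (object, grade) seen so far, it either names the next object or halts with a result. On every sequence of answers it makes at least one and at most $M$ probes. A sequence of pairs that follows the rule is a *transcript*, and it is *complete* if $\mathcal A$ halts on it. We write $\tau(p)$ for the complete transcript under $v(p)$.

Each honest player maintains an output $g(p)$, which is a complete transcript or $\bot$. A step of $p$ is *stabilized* if $g(p)=\tau(p)$ at its end and at all later times. The *work* of a set of players is the number of their non-stabilized steps. Also counting the step in which each player stabilizes would add at most $n$.

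A *group* is a nonempty set $P$ of honest players with a common transcript $\tau_P$. An *opponent* of $P$ is a player who at some time posts a probe result contradicting $\tau_P$. Opponents may be dishonest, or honest players of another taste.

**Comments.** Members of a group must agree exactly on the objects in $\tau_P$, but may differ arbitrarily elsewhere. As in [8], a player is not told that its output has stabilized, and local computation is free. The local computation in our algorithm is polynomial in $n$ and the length of the billboard, apart from simulating $\mathcal A$ on posted answers.

**Notation.** Logarithms are binary, and $\tilde O(\cdot)$ hides powers of $\log(nM)$. Let
$$L=\lceil\log(nM)\rceil+2 .$$
Then $L\ge3$ and $\sum_{i\le 2nM}1/i\le L$. Our failure probabilities are at most $(n+4)e^{-L^2}\le (nM)^{-3}$, which is what we mean by high probability.

### 2.1 Building Block: Algorithm SELECT

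The selection procedure of [1,8] applies to transcripts as well as to vectors. Two distinct complete transcripts cannot be prefixes of one another. Since $\mathcal A$ is deterministic, at their first difference they give different grades to the same object.

```
SELECT(g, γ)
(1) If γ is not a complete transcript, or γ = g, return g.
(2) If g = ⊥, return γ.
(3) Probe the object at which g and γ first differ.
    Return γ if the result agrees with γ, and g otherwise.
```

The following is immediate.

**Lemma 1.** *SELECT makes at most one probe. If player $p$ runs it and one of its arguments is $\tau(p)$, it returns $\tau(p)$.*

### 2.2 Counting Trials by Their Credit

We use the following standard martingale bound.

**Lemma 2.** *Consider a random process with a bounded number of trials, where the past determines whether the next event is a trial. Suppose that each trial earns a credit in $[0,C]$ whose expectation, given the past, is at least $\rho>0$. Then with probability at least $1-e^{-L^2}$,*
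$$\text{number of trials}\ \le\ \frac2\rho\,\big(\text{total credit}+CL^2\big).$$

**Proof:** Let $y_i$ be the credit of trial $i$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional expectation of $e^{-y_i/C}$ is at most $e^{-\rho/(2C)}$. Hence $\exp\big((\rho i/2-y_1-\dots-y_i)/C\big)$, held constant after the last trial, is a supermartingale that starts at $1$. By Markov's inequality, its final value exceeds $e^{L^2}$ with probability at most $e^{-L^2}$. ∎

## 3 Sharing a Program

We first explain the obstacles and the ideas. The algorithm is specified in Section 3.1 and analyzed in Section 3.2.

**The obstacles.** The players build a public tree of partial executions of $\mathcal A$. A member of $P$ would like to follow the path of its group to the end and extend it. It cannot afford to verify that path, so it must rely on the votes of others.

A natural plan, used synchronously in [3], is to escalate disputes and charge their cost to the liars they expose. Under asynchrony, a lie is exposed only to the few members who probed the disputed object. If each member has to catch each liar itself, the cost can be $|P|\cdot n$. One can publicly disregard a player on any branch that contradicts its own posts, but this only stops it from lying *below* its previous lie. It may still reopen the earlier positions one after another, and each of them costs the group a new vote.

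**Basic structure and main ideas.** The algorithm rests on three ideas.

First, we cut the tree into paths, called segments, and hold a separate vote in each. The nodes are grouped by creation time into blocks whose sizes are powers of two, as in the logarithmic method of Bentley and Saxe [10]. Each block is cut into heavy paths [14]. Any route through the tree then meets only $O(L^2)$ segments. More importantly, over the *entire execution* an opponent can lie in only $O(L^2)$ of the segments that matter to $P$.

Second, within a segment the only question is where to leave it. Suppose that the right exit is at position $\ell$ and that $b$ players lie about positions up to $\ell$. We settle the question with $\tilde O(\ell+b)$ work. This bound must not depend on what happens beyond $\ell$, because that part of the segment is off the group's path, and false posts there cost the adversary nothing. To achieve this, players list the positions in order, with an extra copy for each player who claims an exit there, and probe the $i$-th entry with probability proportional to $1/i$.

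Third, each player has two kinds of influence in a segment. Its *ballot* affects where others exit, and can be cast only once. Its *claim* affects only where others probe, and can be revised. A liar therefore cannot use one identity to promote many false exits. An honest player may waste its ballot, but we show that this happens rarely enough.

### 3.1 The Algorithm

All the structures below are determined by the contents of the billboard, so every player can compute them.

**The tree.** The tree consists of *nodes* placed in *slots*. Each slot carries a transcript. The slot is *terminal* if this transcript is complete. Otherwise its *object* is the object that $\mathcal A$ probes next. Initially there is only an empty root slot, which carries the empty transcript.

Let $s$ be an empty non-terminal slot with transcript $\sigma$ and object $o$. The post FILL$(s,a)$ places in $s$ a node with object $o$, asserting that $o$ has grade $a$. The node has two new empty slots:

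- its *yes-slot* carries $\sigma$ followed by $(o,a)$;
- its *no-slot* carries $\sigma$.

At this node, the grade $a$ *points to* the yes-slot, and every other grade points to the no-slot. Nodes are numbered $1,2,\dots$ in order of creation.

**Blocks and segments.** Suppose that there are $t=2^{j_1}+2^{j_2}+\cdots$ nodes, where $j_1>j_2>\cdots$. The *current blocks* consist of the first $2^{j_1}$ nodes, the next $2^{j_2}$ nodes, and so on. Thus a block of size $2^j$ is an interval $(x,x+2^j]$ with $x$ a multiple of $2^{j+1}$, and it is current exactly while
$$x+2^j\le t<x+2^{j+1}. \tag{1}$$

The nodes of a block $J$ induce a forest, which does not change once they all exist. For each node with a child in this forest, call the child with the larger subtree in the forest *heavy*, breaking ties in favor of the yes-slot. The edges to heavy children partition $J$ into downward paths, the *segments* of $J$. Segments of different blocks are regarded as distinct, and a segment is current when its block is.

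Let $S=(w_1,\dots,w_N)$ be a segment, with *top* $w_1$. The *straight slot* of $w_u$ is the slot holding $w_{u+1}$ if $u<N$, and the yes-slot if $u=N$. The other slot of $w_u$ is its *side slot*. The segment has $N+1$ *exits*. Exit $u\le N$ is the side slot of $w_u$, and exit $N+1$ is the straight slot of $w_N$.

The post REPORT$(S,u,a)$, for a current segment $S$ and a position $u\le N$, states that the object of $w_u$ has grade $a$. It is a *turn at $u$* if $a$ points to the side slot of $w_u$, and a *pass at $u$* otherwise.

**Valid posts.** A FILL *endorses* the yes-slot of the node it creates. A REPORT endorses the slot its grade points to. Once a player has made a valid post endorsing one slot of a node, it is permanently *barred* from the other slot and from all nodes and slots in the subtree there.

A FILL or REPORT is *valid* if the following hold when it is posted:

- it has the form described above;
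- its author has made fewer than $M$ valid posts;
- its author is not barred from the slot $s$ (for a FILL) or from the top of $S$ (for a REPORT).

Invalid posts are ignored throughout. In particular, the tree has at most $nM$ nodes, and every block has size $2^j$ with $j\le L-2$.

**Votes.** The following quantities are defined separately for each segment $S$, from the reports addressed to $S$. If player $q$ has reported a turn in $S$, its *ballot* is the position of its chronologically first turn, and its *claim* is the smallest position at which it has reported a turn. Let $\mathrm{bal}(u)$ be the number of players whose ballot is $u$. Let $\mathrm{pass}(u)$ be the number of players who have reported a pass at $u$. Neither count ever decreases.

```
EXIT(p, S)                                   // makes no probe
Return the least u ≤ N such that
   (i)  p has reported a turn at u in S, or
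   (ii) bal(u) > pass(u), and p has not reported a pass at u in S.
If there is no such u, return N+1.
```

The *walk* of player $p$ starts at the root slot. As long as its present slot holds a node, it takes the current segment $S$ whose top is that node, and moves to exit EXIT$(p,S)$ of $S$. It ends at an empty slot, which may be terminal.

The walk is well defined. The root is a top, and a node in an exit slot either has no parent in its own current block or is not a heavy child there, so it too is a top.

A player checks a segment by testing either its chosen exit or an earlier position.

```
CHECK(S)                                     // code for player p
(1) e ← EXIT(p, S). Do (1a) or (1b), each with probability 1/2.
    (1a) If e = N+1, return. Otherwise u ← e.
    (1b) If e = 1, return. Otherwise list the positions 1,...,e−1 in
         increasing order, writing each position once, and once more
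         for every player whose claim it is. Let u be a random entry,
         the i-th entry having probability proportional to 1/i.
(2) Probe the object of w_u, getting grade a. Post REPORT(S, u, a).
```

```
ADVANCE                                      // one step of player p
(1) Compute the walk of p: segments S_1,...,S_r and final slot s.
(2) Choose one of these r+1 items uniformly at random.
    (2a) If it is a segment S_i, execute CHECK(S_i).
    (2b) If it is s and s is not terminal, probe the object of s,
         getting grade a, and post FILL(s, a).
(3) Return the transcript of s if s is terminal, and ⊥ otherwise.
```

The main algorithm interleaves ADVANCE with three simple activities. Each numbered line takes one step. Line 3 is the PULL mechanism of [8], and is needed only for Theorem 2.

```
Main Algorithm                               // code for player p
g(p) ← ⊥. Repeat the following cycle, announcing g(p) in every step:
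(1) γ ← ADVANCE. If g(p) = ⊥, then g(p) ← γ.
(2) g(p) ← SELECT(g(p), γ).
(3) Choose a uniformly random player q.
    g(p) ← SELECT(g(p), the last announcement of q, or ⊥ if none).
(4) Make the next probe of a private run of the program.
    If that run is now complete, set g(p) to its transcript and stop.
```

Announcements play no role in the tree and do not count toward the limit of $M$ valid posts. By Line 4, an honest player calls ADVANCE at most $M$ times, so the limit never invalidates its posts. By Lemma 1, once $g(p)=\tau(p)$ the output never changes.

### 3.2 Analysis

Fix a group $P$ with a transcript of length $Q$, and an adversary under which $P$ always has at most $f$ opponents. One may always take $f=n-|P|$. We first bound, deterministically, the total length and the total number of liars of all segments relevant to $P$. We then show that the work is proportional to these quantities, up to logarithmic factors.

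**Lemma 3.** *A downward path in the tree meets at most $j+1$ segments of a block of size $2^j$. Consequently, ADVANCE chooses each item of the walk with probability at least $2/L^2$.*

**Proof:** Node numbers increase along the path, so its intersection with a block is a path in the block's forest. It changes segment only by moving to a non-heavy child. This at least halves the size of the subtree in the forest, so it happens at most $j$ times. Current blocks have distinct sizes. Hence a walk has at most $\sum_{j=0}^{L-2}(j+1)=L(L-1)/2$ segments, and at most $L^2/2$ items. ∎

The *true path* starts at the root slot and, at each node, continues to the slot that the grade of the members of $P$ points to. By induction, every slot on it carries a prefix of $\tau_P$, so the members do agree on the object of every node on it. The true path changes only by growing at its end. We use the following terms.

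- A node or slot is *true* if it lies on the true path. A segment is *true* if its top is true.
- A *lie* is a valid post that endorses, at a true node, the slot that is not true.
- For a true segment $S$, $\ell(S)$ is the exit through which the true path leaves $S$, and $b(S)$ is the number of players who ever lie in a report addressed to $S$.

In a true segment, the lies are exactly the turns before position $\ell(S)$ and the passes at position $\ell(S)$. The author of a lie is an opponent. Members of $P$ never lie, so they are never barred from a true node or slot. Since steps are atomic, their posts to true segments and true slots are always valid.

**Lemma 4.** *There are at most $Q+f$ true nodes.*

**Proof:** Whenever the true path takes a yes-slot, the transcript gains one pair of $\tau_P$. This happens at most $Q$ times. Whenever it takes a no-slot, the FILL that created the node was a lie, and its author is barred from the rest of the true path. These nodes were therefore created by distinct opponents. ∎

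Define
$$Z=2LQ+2L^2f .$$
The next lemma limits the reuse of liars.

**Lemma 5.** *Summing over all true segments that are ever current, $\sum_S\big(\ell(S)+b(S)\big)\le Z$. Moreover, $\ell(S)+b(S)\le Z/L$ for each such $S$.*

**Proof:** A true segment $S$ contains at least $\max\{1,\ell(S)-1\}\ge\ell(S)/2$ true nodes. A node belongs to at most one block of each size, and so to fewer than $L$ segments. By Lemma 4,
$$\sum_S\ell(S)\le2L(Q+f).$$

Now fix a player $q$ who lies in some report. Suppose that its first such report concerns node $w$ and is posted when there are $t$ nodes. Let $S$ be any true segment in which $q$ lies, then or later, and let $(x,x+2^j]$ be the block of $S$.

We claim that the top of $S$ is $w$ or an ancestor of $w$. For the first lie this holds because $w\in S$. For later lies it holds because the top is a true node, and $q$ is barred from all true nodes below $w$.

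The top therefore has number at most $t$, which gives $x<t$. The block is current at a time when there are at least $t$ nodes, so (1) gives $t<x+2^{j+1}$. For each $j$, at most one multiple $x$ of $2^{j+1}$ satisfies both inequalities. So $q$ lies in at most one block of each size.

By Lemma 3, a block of size $2^j$ has at most $j+1$ true segments. Hence $q$ lies in at most $L^2/2$ true segments, and $\sum_S b(S)\le fL^2/2$. Adding the two sums proves the first statement.

For the second, $\ell(S)+b(S)\le(Q+f+1)+f\le Z/L$. ∎

Call an execution of ADVANCE by a member $p$ of $P$ *unsuccessful* if its walk does not end at a true terminal slot. An unsuccessful call has a *critical item*, defined as follows. If the walk follows the whole true path, the critical item is the empty non-terminal slot at its end. Otherwise it is the first segment $S$ of the walk at which the walk leaves the true path. This segment is true, and EXIT$(p,S)\ne\ell(S)$.

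An unsuccessful call is *focused* if Line 2 of ADVANCE chooses its critical item. A focused call whose critical item is a segment $S$ is *early* if EXIT$(p,S)<\ell(S)$, and *late* if EXIT$(p,S)>\ell(S)$. The type of a call is determined before the coins of CHECK are tossed, so Lemma 2 applies to the calls of each type.

**Lemma 6.** *With probability at least $1-e^{-L^2}$, there are at most $4(Z+L^2)$ early calls.*

**Proof:** Consider an early call of $p$ at $S$, with exit $e<\ell(S)$. A turn at $e$ is a lie, so condition (i) of EXIT fails and condition (ii) holds. That is, $\mathrm{pass}(e)<\mathrm{bal}(e)$ and $p$ has not reported a pass at $e$.

With probability $1/2$ the player takes branch (1a). It then reports a pass at $e$, which increases $\mathrm{pass}(e)$. Give the call credit $1$ in this case and $0$ otherwise.

The total credit earned at position $e$ is at most the final value of $\mathrm{bal}(e)$. A player has at most one ballot in $S$, and a ballot before $\ell(S)$ is cast by a lie. The total credit in $S$ is therefore at most $b(S)$, and the total over all segments is at most $Z$. Apply Lemma 2 with $\rho=1/2$ and $C=1$. ∎

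Late calls are harder to bound. The right exit first has to be discovered, and then it has to collect enough ballots, although some members have already spent theirs.

**Lemma 7.** *With probability at least $1-2e^{-L^2}$, there are at most $68L^3Z$ late calls.*

**Proof:** Consider a late call of $p$ at $S$, and write $\ell=\ell(S)$ and $b=b(S)$. Since EXIT$(p,S)>\ell$, we have $\ell\le N$. Call it a *hit* if $p$ reports at position $\ell$. This report is a turn. From then on the claim of $p$ in $S$ is $\ell$, and by condition (i), $p$ is never late at $S$ again. So the hits in $S$ are made by distinct players.

*Credits.* Let $h$ be the number of earlier hits in $S$. Let $d$ be the number of entries smaller than $\ell$ in the list of branch (1b). A player whose claim is smaller than $\ell$ has lied in $S$, so
$$d\le\ell-1+b .$$
Position $\ell$ occupies at least the entries $d+1,\dots,d+h+1$. The list has at most $N+n\le2nM$ entries, so its $i$-th entry is chosen with probability at least $1/(iL)$. The call is therefore a hit with probability at least
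$$\frac1{2L}\cdot\frac{h+1}{d+h+1}.$$

Give a hit the credit
$$\frac{d+h+1}{h+1}=1+\frac d{h+1},$$
and give other late calls credit $0$. Each late call has expected credit at least $\rho=1/(2L)$. By Lemma 5, no credit exceeds $C=Z/L$.

The hits in one segment have distinct values of $h$, all smaller than $n$. Hence any set of $y$ hits, taken from any segments, has total credit at most
$$y+\sum_S\big(\ell(S)+b(S)\big)\sum_{h<n}\frac1{h+1}\ \le\ y+LZ. \tag{2}$$

It remains to count hits. Call a late call *fresh* if $p$ has no ballot in $S$ when the call begins, and *stale* otherwise.

*Fresh calls.* In a late call, condition (ii) fails at $\ell$. Player $p$ has not reported a pass at $\ell$, since that would be a lie. So
$$\mathrm{bal}(\ell)\le\mathrm{pass}(\ell)\le b .$$
A fresh hit increases $\mathrm{bal}(\ell)$. Hence $S$ has at most $b+1\le\ell+b$ fresh hits, and there are at most $Z$ fresh hits altogether. By (2) and Lemma 2, with probability at least $1-e^{-L^2}$ the number of fresh calls is at most
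$$4L\,(Z+LZ+LZ)\le12L^2Z. \tag{3}$$

*Stale calls.* Suppose that $p$ makes a stale hit in $S$, and let $u$ be its ballot. We have $u\ge\ell$ because $p$ does not lie, and $u\ne\ell$ because the call is late.

Consider the earlier call in which $p$ cast this ballot. CHECK never probes beyond the player's exit, so the exit in that call was at least $u>\ell$. The walk in that call reached the top of $S$, which is true, so it followed the true path up to $S$. Thus $S$ was the critical item and it was chosen. That call was therefore a fresh late call of $p$ at $S$.

Each pair $(p,S)$ has at most one hit. So the number of stale hits is at most the number of fresh calls. Apply Lemma 2 to the stale calls. If its conclusion and (3) both hold, then by (2) the number of stale calls is at most
$$4L\,(12L^2Z+LZ+LZ)\le56L^3Z .$$
Adding this to (3) proves the lemma. ∎

**Lemma 8.** *With probability at least $1-4e^{-L^2}$, there are at most $80L^5Z$ unsuccessful calls.*

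**Proof:** A focused call whose critical item is a slot creates a true node. By Lemma 4 there are at most $Q+f\le Z$ such calls. Together with Lemmas 6 and 7, this shows that with probability at least $1-3e^{-L^2}$ the number $Y$ of focused calls satisfies
$$Y\le Z+4(Z+L^2)+68L^3Z\le77L^3Z .$$

Whether a call is unsuccessful is determined before its coins are tossed. By Lemma 3, an unsuccessful call is focused with probability at least $2/L^2$. Give credit $1$ to focused calls and apply Lemma 2. Except with further probability $e^{-L^2}$, the number of unsuccessful calls is at most $L^2(Y+L^2)\le80L^5Z$. ∎

We can now bound the work.

**Theorem 3.** *Let the honest players run the main algorithm on a deterministic program that makes at most $M$ probes. Let $P$ be a group whose transcript has length $Q$, and fix an adversary under which $P$ has at most $f$ opponents in every execution. Then with probability at least $1-4e^{-L^2}$, the work of $P$ is at most*
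$$800\,(QL^6+fL^7).$$

**Proof:** Suppose that a member $p$ makes $j$ unsuccessful calls in the execution. We show that it has at most $5j$ non-stabilized steps. Recall that a correct output never changes.

A successful call returns $\tau_P$. If $j=0$, the first step of $p$, if there is one, sets $g(p)=\tau_P$, and all its steps are stabilized.

Let $j\ge1$. If $p$ makes a successful call, it does so in cycle $j+1$ at the latest. By Lemma 1, its output is correct after Line 2 of that cycle. It therefore has at most $4j+1\le5j$ non-stabilized steps. If $p$ makes no successful call, it begins only $j$ cycles. After at most $4j$ steps it has either stopped with the correct output or is never scheduled again.

By Lemma 8, the work is at most $400L^5Z=800(QL^6+fL^7)$. ∎

Taking $f=n-|P|$ in Theorem 3 gives Theorem 1. Since the work never exceeds $4nM$, the same asymptotic bound holds in expectation.

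## 4 Individual Cost and Optimality

Theorem 3 bounds the cost to the group as a whole. Under an arbitrary schedule one cannot ask for an even division, because a single member may be the only one who is ever scheduled. We now show that fair schedules do divide the cost evenly, and then compare the total with the best possible.

### 4.1 Fair Schedules

A *round* for $P$ is an interval of the execution in which every member of $P$ takes at least one step. The order within a round is up to the adversary, as is the activity of all other players.

**Theorem 4.** *In the setting of Theorem 3, with probability at least $1-(n+4)e^{-L^2}$, every member of $P$ has stabilized by the end of $O\big((QL^6+nL^7)/|P|\big)$ rounds.*

**Proof:** Let $k=|P|$, and let $W$ be the bound of Theorem 3 for $f=n$. Suppose that more than $k/2$ members have incorrect outputs after $\lceil2W/k\rceil$ rounds. All their steps so far were non-stabilized, so the work exceeds $W$. Thus, except with probability $4e^{-L^2}$, by that time at least $k/2$ members have announced $\tau_P$, and they never announce anything else.

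From then on, each execution of Line 3 by a member yields $\tau_P$ with conditional probability at least $k/(2n)$. During the next $4\lceil2nL^2/k\rceil$ rounds, each member either stops with the correct output or executes Line 3 at least $2nL^2/k$ times. It remains incorrect with probability at most $e^{-L^2}$. A union bound over the members completes the proof. ∎

This proves Theorem 2. In particular, if the schedule is known to be round-robin and a lower bound $k$ on $|P|$ is known, the players can halt after $\tilde O((M+n)/k)$ steps each, and with high probability all members of $P$ are correct.

### 4.2 General Tasks and Lower Bounds

A *task* specifies, for each admissible grade vector, a set of acceptable results. Let $R_\delta$ be its randomized query complexity: the least worst-case number of probes with which a single player finds an acceptable result with probability at least $1-\delta$. We assume $R_\delta\ge1$. For an algorithm that solves a task, a step is stabilized if the player's result is acceptable from the end of that step on.

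**Theorem 5.** *Suppose that the players share a public random string, independent of the vectors and of the set of honest players. The adversary may know the whole string.*

*(a) For every task there is an algorithm under which any set of honest players with a common admissible vector has work $O\big((R_\delta+n)\log^7(nR_\delta)\big)$, with probability at least $1-\delta-(nR_\delta)^{-3}$.*

*(b) If an algorithm guarantees work at most $W$ with probability at least $1-\delta$, for every such set and every schedule, then $W\ge R_\delta-1$.*

*(c) For the task of reconstructing $m\ge4$ binary grades, every algorithm has an input on which some set of players with a common vector has expected work at least $n/16$. This holds even if all players are honest and the schedule is round-robin.*

**Proof:** (a) Use the public string as the coins of an optimal single-player algorithm. For each value of the string this is a deterministic program with $M=R_\delta$, after adding a dummy probe if it makes none. Its result on the common vector is acceptable with probability at least $1-\delta$. Apply Theorem 3 for each value of the string.

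(b) We may take $W$ to be an integer. Schedule only one player. Its non-stabilized steps form a prefix of its steps, so with probability at least $1-\delta$ its result after step $W+1$ is acceptable. This is a single-player algorithm with at most $W+1$ probes.

(c) This is the symmetry argument mentioned in [8]. Let each player independently like exactly one uniformly random object, and put $r=\lfloor m/4\rfloor$. Fix a player $p$, all coins, and the vectors of the other players.

Until $p$ probes its liked object, the execution is the same as if $p$ liked nothing. In that execution $p$ probes at most $r$ objects in its first $r$ steps, and holds one output at the end of them. So at most $r+1\le m/2$ choices of the liked object leave $p$ with a correct output after step $r$.

Hence $p$ has at least $r/2\ge m/16$ non-stabilized steps in expectation. Summing over the players, the $m$ taste groups have total expected work at least $nm/16$. For some input, one of them has expected work at least $n/16$. ∎
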